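# Descent and Penalization for Equilibrium Problems with Nonlinear Constraints on Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bigi and Passacantando proved that descent on a penalized gap function with linearized constraints solves strictly ∇-monotone equilibrium problems in $\mathbb R^n$. We prove this on every complete Riemannian manifold, for smooth data and a compact feasible region given by geodesically convex inequalities with a Slater point. For Lipschitz, strongly monotone variational inequalities the rate is linear and involves no curvature bound.

On Hadamard manifolds we also treat problems whose underlying vector field is Lipschitz and merely monotone. Given bounds on the data, a KKT residual $\varepsilon$ is reached with $O(\varepsilon^{-1}\log\varepsilon^{-1})$ evaluations of the field, uniformly in the curvature. If monotonicity holds on a neighbourhood of the feasible region, the logarithm can be traded for an additive term that depends on the curvature but not on $\varepsilon$.

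**Keywords:** *Equilibria, gap function, exact penalization, Riemannian manifolds, complexity*

## 1 Introduction

Minimization, saddle point problems, Nash games and variational inequalities can all be written as equilibrium problems. In some models, notably those whose unknown is a positive definite matrix, convexity and monotonicity hold along the geodesics of a Riemannian metric and fail along straight lines. This has motivated the study of equilibria on manifolds [4, 5], including their gap functions [6].

In $\mathbb R^n$, gap functions become cheaper to evaluate when the constraints are linearized [2, 3]. Bigi and Passacantando [1, Theorems 3.2 and 3.3] minimized such a function plus an exact penalty. They proved that all cluster points are solutions under strict ∇-monotonicity, with a fixed regularization parameter and finitely many penalty updates. They gave no rate. Rates for monotone variational inequalities with nonlinear constraints were found later, again in linear spaces [7, 8, 9].

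On manifolds the closest results we know are the following. Cai et al. [10] obtained a curvature-independent linear rate for unconstrained strongly monotone problems, with quadratic dependence on the condition number. Hu et al. [11] obtained a residual $\varepsilon$ for unconstrained monotone problems in $O(\varepsilon^{-2})$ steps, with stepsizes that depend on the curvature. Roux et al. [12] nearly matched the Euclidean gradient complexity for convex–concave saddle point problems on Hadamard manifolds.

Under the assumptions of Section 2, this paper improves the theorem of [1] in two steps.

- The theorem holds on every complete manifold. For Lipschitz, strongly monotone variational inequalities the rate is linear and involves no curvature bound (Theorem 3.2).
- On Hadamard manifolds, a Lipschitz field only needs to be monotone on the feasible region. A second method then converges to a solution and needs $O(\varepsilon^{-1}\log\varepsilon^{-1})$ evaluations of the field, whatever the curvature (Theorem 3.3). Under monotonicity on a neighbourhood, a variant needs $O(\varepsilon^{-1})$ evaluations after an initial phase whose length depends on the curvature (Theorem 3.4).

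The second step rests on one observation. A value of the field can be carried by parallel transport along a whole descent path. The resulting error is controlled by the length of the path, and this length is controlled by the penalized gap function.

Section 2 sets up the problem and the gap function. The methods are analysed in Section 3 and compared with earlier work in Section 4.

## 2 Preliminaries

Let $\mathcal M$ be a complete finite-dimensional Riemannian manifold. We write $\nabla$ and $\nabla^2$ for the gradient and the Hessian, and $\Pi$ for parallel transport. Given $f:T\mathcal M\to\mathbb R$ and $C=\{x\in\mathcal M: c_i(x)\le0,\ i=1,\dots,m\}$, the problem is

$$\text{find } x^*\in C \text{ such that } f(x^*,v)\ge0 \text{ whenever } \exp_{x^*}(tv)\in C \text{ for all } t\in[0,1]. \tag{EP}$$

The following assumptions are always in force.

- The $c_i$ are of class $C^2$, and $c_i(\hat x)\le-\sigma<0$ for some $\hat x$ and all $i$.
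- The set $D=\{x: c_i(x)\le\theta_i,\ i=1,\dots,m\}$ is compact. Each $\theta_i$ equals a given $\theta>0$, except that $\theta_i=0$ is allowed when $\nabla^2c_i\equiv0$.
- Any two points of $D$ are joined by a geodesic in $D$ of length at most $\Delta$. Moreover, $0\preceq\nabla^2c_i\preceq HI$ on $D$ for some $H>0$.
- For $x\in D$, the function $f(x,\cdot)$ is convex and differentiable, and $f(x,0)=0$. Both $f$ and $\nabla_vf$ are continuous.

We put $F(x)=\nabla_vf(x,0)$ and let $B$ bound $\|\nabla_vf(x,v)\|$ for $x\in D$ and $\|v\|\le\Delta$. By convexity, replacing $f(x,v)$ with $\langle F(x),v\rangle$ does not change the solutions.

The setting of [1], with a bifunction $b$ and a bounded polyhedron containing $C$, is the case $\mathcal M=\mathbb R^n$, $f(x,v)=b(x,x+v)$. The inequalities of the polyhedron are appended to the constraints with $\theta_i=0$, and $\theta$ is taken large. On a manifold, let $b$ be a $C^1$ bifunction with $b(x,x)=0$ and $b(x,\cdot)$ geodesically convex. Then the problem "$b(x^*,y)\ge0$ for all $y\in C$" is (EP) with $f(x,v)=\langle\nabla_yb(x,x),v\rangle$.

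If a geodesic $\gamma:[0,1]\to D$ joins $x$ to $y$, then

$$c_i(x)+\langle\nabla c_i(x),\gamma'(0)\rangle\le c_i(y). \tag{1}$$

When $y\in C$, the velocity $\gamma'(0)$ therefore belongs to the polyhedron

$$P(x)=\{v\in T_x\mathcal M:\ c_i(x)+\langle\nabla c_i(x),v\rangle\le0,\ i=1,\dots,m\}.$$

For $f$ of class $C^1$, let $\dot f(x,v)$ be the derivative at $t=0$ of $f(\gamma(t),\gamma'(t))$, where $\gamma(t)=\exp_x(tv)$. We call $f$ *strictly ∇-monotone* if

$$\dot f(x,v)>0\qquad\forall\,x\in D,\ v\in P(x)\setminus\{0\}. \tag{2}$$

In the setting of [1] we have $\dot f(x,y-x)=\langle\nabla_xb(x,y)+\nabla_yb(x,y),y-x\rangle$, so the hypothesis of that paper implies (2).

The field $F$ is *$\mu$-monotone*, respectively *$L$-Lipschitz*, on a set if every geodesic $\gamma:[0,1]\to\mathcal M$ lying in the set satisfies

$$\langle \Pi^{-1}F(\gamma(1))-F(\gamma(0)),\gamma'(0)\rangle\ge\mu\|\gamma'(0)\|^2,\quad\text{respectively}\quad \|\Pi^{-1}F(\gamma(1))-F(\gamma(0))\|\le L\|\gamma'(0)\|.$$

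*Monotone* means $0$-monotone.

For $\alpha,\rho>0$ and $x\in D$, the gap function of [2] and its penalized version become

$$\varphi(x)=-\min_{v\in P(x)}\Big\{f(x,v)+\frac\alpha2\|v\|^2\Big\},\qquad \psi(x)=\varphi(x)+\rho\,c^+(x), \tag{3}$$

where $c^+=\max\{0,c_1,\dots,c_m\}$. The subproblem is feasible, strongly convex and linearly constrained. Its solution $d\in P(x)$ is characterized by the existence of a multiplier $\lambda\ge0$ with

$$\nabla_vf(x,d)+\alpha d+\sum_i\lambda_i\nabla c_i(x)=0,\qquad \lambda_i\big(c_i(x)+\langle\nabla c_i(x),d\rangle\big)=0. \tag{4}$$

Let $\mathcal L(x,v,\lambda)=f(x,v)+\frac\alpha2\|v\|^2+\sum_i\lambda_i(c_i(x)+\langle\nabla c_i(x),v\rangle)$. Then $\varphi(x)\le-\min_v\mathcal L(x,v,\lambda)$ for every $\lambda\ge0$, with equality for multipliers. Put $s(x,\lambda)=\rho\,c^+(x)-\langle\lambda,c(x)\rangle$. When $f(x,\cdot)=\langle g,\cdot\rangle$, this duality bound reads

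$$\psi(x)\le\frac1{2\alpha}\Big\|g+\sum_i\lambda_i\nabla c_i(x)\Big\|^2+s(x,\lambda)\qquad\forall\,\lambda\ge0. \tag{5}$$

**Lemma 2.1** *Let $x\in D$, let $d$ solve the subproblem at $x$ with multiplier $\lambda$, and let $\gamma(t)=\exp_x(td)$.*

*a) $\|\lambda\|_1\le\Lambda:=(B+\alpha\Delta)^2/(2\alpha\sigma)$ and $\|d\|\le\Delta+2B/\alpha$.*

*b) $x$ solves (EP) if and only if $d=0$. If the directions $d^k$ at points $x^k\in D$ tend to zero, then all cluster points of $\{x^k\}$ are solutions.*

*c) $\psi(x)=\frac\alpha2\|d\|^2+s(x,\lambda)+E$, where $E=\langle\nabla_vf(x,d),d\rangle-f(x,d)\ge0$. If $\rho\ge2\|\lambda\|_1$, then $s(x,\lambda)\ge\max\{\rho c^+(x)/2,\ \sum_i\lambda_i|c_i(x)|\}$.*

*d) If $t\in(0,1]$ and $tH\|d\|^2\le\theta$, then $\gamma([0,t])\subseteq D$ and*

$$c^+(\gamma(t))\le(1-t)c^+(x)+\tfrac12Ht^2\|d\|^2,\qquad\langle\lambda,c(\gamma(t))\rangle\ge(1-t)\langle\lambda,c(x)\rangle.$$

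**Proof.** a) By (1) there is $\hat v$ with $\|\hat v\|\le\Delta$ and $c_i(x)+\langle\nabla c_i(x),\hat v\rangle\le-\sigma$ for all $i$. Hence

$$-B\|d\|+\tfrac\alpha2\|d\|^2\le-\varphi(x)\le\mathcal L(x,\hat v,\lambda)\le B\Delta+\tfrac\alpha2\Delta^2-\sigma\|\lambda\|_1 .$$

This says that $2\alpha\sigma\|\lambda\|_1+(\alpha\|d\|-B)^2\le(B+\alpha\Delta)^2$, which gives both bounds.

b) We have $d=0$ exactly when $x\in C$ and $\langle F(x),v\rangle\ge0$ on $P(x)$. By (1), such a point solves (EP). Conversely, let $x$ be a solution, $v\in P(x)$ and $\eta>0$. All active constraints strictly decrease along $v+\eta\hat v$, so a short geodesic in this direction lies in $C$. Thus $\langle F(x),v+\eta\hat v\rangle\ge0$, and we let $\eta\downarrow0$. For the last claim, use a) to pass to the limit in (4) and in $d^k\in P(x^k)$.

c) By (4), $-\langle\nabla_vf(x,d),d\rangle=\alpha\|d\|^2-\langle\lambda,c(x)\rangle$, which gives the identity. Convexity gives $E\ge0$. The bounds on $s$ follow from $\sum_i\lambda_i\max\{0,c_i(x)\}\le\rho c^+(x)/2$.

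d) As long as $\gamma([0,r])\subseteq D$, Taylor's formula and $d\in P(x)$ give

$$c_i(\gamma(r))\le(1-r)c_i(x)+\tfrac12Hr^2\|d\|^2.$$

For $0<r\le t$ the right-hand side is less than $\theta$. Moreover, $c_i\circ\gamma$ has negative derivative at $0$ if $c_i(x)=\theta$. Constraints with $\theta_i=0$ are affine along $\gamma$ and remain nonpositive on $[0,1]$. So $\gamma$ cannot leave $D$ on $[0,t]$, and the first inequality follows. The second follows from (1) and complementarity. □

**Example 2.1** Let $\mathcal M$ be the positive definite $2\times2$ matrices with the metric $\langle U,V\rangle_X=\operatorname{tr}(X^{-1}UX^{-1}V)$. This is a Hadamard manifold that is not flat. Take

$$c_1(X)=\operatorname{tr}X+\operatorname{tr}X^{-1}-6,\qquad c_2(X)=\log\det X.$$

Along geodesics, $c_1+6$ is a positive combination of exponentials and $c_2$ is affine. The matrix $I/2$ is a Slater point, and $D$ is compact for every $\theta$.

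For any matrix $Z$, the field $ZX+XZ^{\top}$ generates isometries and is therefore monotone. Adding $\mu$ times the gradient of $\frac12\operatorname{dist}(X,I)^2$ makes it $\mu$-monotone. The results below apply to these problems, while those of [1] do not: $C$ contains $\operatorname{diag}(2,\frac12)$ and $\operatorname{diag}(\frac12,2)$ but not their Euclidean midpoint.

## 3 Descent methods

The basic estimate is obtained by freezing the multiplier and using a parallel frame along a single geodesic. No geodesic triangle occurs, so the curvature does not enter. For the norm of an unconstrained field, this kind of argument appears in [10].

**Theorem 3.1** *Let $x,d,\lambda,\gamma,t$ be as in Lemma 2.1 d), and put $s=s(x,\lambda)$.*

*a) If $f$ is of class $C^1$, there is a function $\omega$, independent of $x$ and $\lambda$, with $\omega(t)\to0$ as $t\downarrow0$ and*

$$\psi(\gamma(t))\le\psi(x)-t\,\big[\dot f(x,d)+s-\omega(t)\big].$$

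*b) Suppose that $f(x,\cdot)=\langle g,\cdot\rangle$ and $f(\gamma(t),\cdot)=\langle g',\cdot\rangle$, and put*

$$e=\Pi^{-1}\Big(g'+\sum_i\lambda_i\nabla c_i(\gamma(t))\Big)-\Big(g+\sum_i\lambda_i\nabla c_i(x)\Big).$$

*Then*

$$\psi(\gamma(t))\le\psi(x)-ts-\langle e,d\rangle+\frac{\|e\|^2}{2\alpha}+\frac{\rho H}2t^2\|d\|^2 .$$

**Proof.** a) For $v\in T_x\mathcal M$ put $\ell(r,v)=\mathcal L(\gamma(r),\Pi_rv,\lambda)$, where $\Pi_r$ is the transport along $\gamma|_{[0,r]}$. Since $\Pi_r$ is an isometry,

$$\partial_r\ell(r,v)=\frac{d}{dr}f(\gamma(r),\Pi_rv)+\sum_i\lambda_i\big[\langle\nabla c_i,\gamma'(r)\rangle+\langle\nabla^2c_i\,\gamma'(r),\Pi_rv\rangle\big],$$

with the derivatives of $c_i$ taken at $\gamma(r)$. This expression is continuous in $(r,x,d,v,\lambda)$. Since $\Pi_rd=\gamma'(r)$, complementarity and convexity give

$$\partial_r\ell(0,d)\ge\dot f(x,d)-\langle\lambda,c(x)\rangle.$$

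Let $v_t$ minimize $\ell(t,\cdot)$. Then $\alpha\|v_t\|\le\|\nabla_v\ell(t,0)\|$. By Lemma 2.1 a), all the variables therefore range in a fixed compact set, on which $|\partial_r\ell|\le Q$ for some $Q$. By strong convexity,

$$\tfrac\alpha2\|v_t-d\|^2\le\ell(0,v_t)-\ell(0,d)\le\ell(t,v_t)-\ell(t,d)+2Qt\le2Qt.$$

Duality and uniform continuity now give

$$\varphi(\gamma(t))-\varphi(x)\le\ell(0,d)-\ell(t,v_t)\le-\int_0^t\partial_r\ell(r,v_t)\,dr\le-t\big[\dot f(x,d)-\langle\lambda,c(x)\rangle\big]+o(t),$$

uniformly in $x$ and $\lambda$. It remains to add $\rho$ times the first inequality of Lemma 2.1 d).

b) Apply (5) at $\gamma(t)$ with the multiplier $\lambda$. By (4) and Lemma 2.1 d),

$$\psi(\gamma(t))\le\frac1{2\alpha}\|e-\alpha d\|^2+(1-t)s+\frac{\rho H}2t^2\|d\|^2 .$$

Expand the square and use $\psi(x)=\frac\alpha2\|d\|^2+s$. □

The first method is a geodesic version of the second algorithm of [1].

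**Algorithm 1**

(0) Fix $\alpha,\rho_0>0$ and $x^0\in D$. Put $\rho=\rho_0$ and $k=0$.

(1) Solve the subproblem in (3) at $x^k$, obtaining $d^k$ and $\lambda^k$.

(2) Stop if $d^k=0$.

(3) Double $\rho$ as long as $\rho<2\|\lambda^k\|_1$.

(4) Let $t_k$ be the largest $t\in\{1,\frac12,\frac14,\dots\}$ such that $y=\exp_{x^k}(td^k)$ lies in $D$ and $\psi(y)\le(1-t^2/2)\,\psi(x^k)$. Take this point as $x^{k+1}$, increase $k$ and return to Step 1.

By Lemma 2.1 a), $\rho$ never exceeds $\bar\rho=\max\{\rho_0,4\Lambda\}$. Hence it is doubled at most $\log_2(\bar\rho/\rho_0)$ times.

**Theorem 3.2** *Let $\mathcal M$ be any complete Riemannian manifold.*

*a) If $f$ is of class $C^1$ and satisfies (2), then Algorithm 1 is well defined. Its last iterate, if there is one, solves (EP). Otherwise, every cluster point of the iterates does.*

*b) Let $f(x,v)=\langle F(x),v\rangle$, with $F$ $L$-Lipschitz and $\mu$-monotone on $D$ for some $\mu>0$. Put*

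$$\bar t=\min\Big\{1,\ \frac\mu\alpha,\ \frac{\alpha\mu}{(L+\Lambda H)^2+\alpha\bar\rho H},\ \frac{\theta}{H(\Delta+2B/\alpha)^2}\Big\}.$$

*Then every iteration gives $\psi(x^{k+1})\le(1-\bar t^{\,2}/8)\,\psi(x^k)$ for the current $\rho$. The iterates reach the unique solution or converge to it R-linearly.*

**Proof.** a) Fix $\rho$ and $\eta>0$, and consider the points $x\in D$ with $\rho\ge2\|\lambda\|_1$ and $\psi(x)\ge\eta$. Since $d$ is bounded, $E+\frac\alpha2\|d\|^2\le Q\|d\|$ for a constant $Q$. By Lemma 2.1 c), either $s\ge\eta/2$ or $\|d\|\ge\eta/(2Q)$.

Both $s$ and $\dot f(x,d)$ are nonnegative. By (2), $\dot f$ is bounded away from zero on the compact set

$$\{(x,v):\ x\in D,\ v\in P(x),\ \eta/(2Q)\le\|v\|\le\Delta+2B/\alpha\}.$$

So $\dot f(x,d)+s$ is bounded away from zero at the points considered. Also $\psi\le B^2/(2\alpha)+\rho\theta$ on $D$. Theorem 3.1 a) therefore provides $t_\eta\in(0,1]$ such that every $t\le t_\eta$ passes the test of Step 4 at all these points.

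After Step 3 we have $\psi(x^k)\ge\frac\alpha2\|d^k\|^2>0$, so the line search is finite. Suppose that the algorithm does not stop. After the last update of $\rho$, the values $\psi(x^k)$ decrease to some $\eta\ge0$. If $\eta>0$, then $t_k\ge t_\eta/2$ and these values tend to zero geometrically, a contradiction. Thus $\psi(x^k)\to0$ and $d^k\to0$. Lemma 2.1 b) covers both the finite and the infinite case.

b) Let $t\le\bar t$. In Theorem 3.1 b) we have $\langle e,d\rangle\ge\mu t\|d\|^2$ and $\|e\|\le(L+\Lambda H)t\|d\|$. Hence

$$\psi(\gamma(t))\le\psi(x)-ts-\tfrac12\mu t\|d\|^2\le\big(1-t\min\{1,\mu/\alpha\}\big)\psi(x)\le(1-t^2/2)\,\psi(x).$$

So $t_k\ge\bar t/2$, which gives the rate. Since $\operatorname{dist}(x^{k+1},x^k)\le\|d^k\|\le\sqrt{2\psi(x^k)/\alpha}$, the iterates converge R-linearly, and the limit is a solution by Lemma 2.1 b). Strong monotonicity along a geodesic of $C$ joining two solutions gives uniqueness. □

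Strictness cannot be dropped in this generality. On the cylinder $S^1\times\mathbb R$ with the constraint $x_2^2\le1$, the unit field tangent to the circles is monotone, and (EP) has no solution.

**From now on $\mathcal M$ is a Hadamard manifold**, that is, it is also simply connected with nonpositive curvature. Then $C$ and $D$ are geodesically convex and $\log_x=\exp_x^{-1}$ is globally defined. Let $-K\le0$ be a lower bound for the sectional curvature on $D$. We use three standard facts [13].

- (H1) The function $\frac12\operatorname{dist}(\cdot,a)^2$ has gradient $-\log_xa$. For $x,a\in D$, its Hessian at $x$ lies between $I$ and $(1+\sqrt K\operatorname{dist}(x,a))I$.
- (H2) $\|\log_xa-\log_xa'\|\le\operatorname{dist}(a,a')$.
- (H3) For any two geodesics, $t\mapsto\operatorname{dist}(\gamma_1(t),\gamma_2(t))$ is convex.

We also use Németh's theorem [4]: the variational inequality of a continuous field on a nonempty compact convex subset of a Hadamard manifold has a solution.

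Assume that $F$ is $L$-Lipschitz on $D$ with $L>0$, and $\mu$-monotone on $C$ with $\mu\ge0$. Fix

$$\alpha=8L,\qquad\rho\ge\frac{(B+3\alpha\Delta)^2}{\alpha\sigma},\qquad A=1+\frac{2\rho H}\alpha+\frac{H(5\Delta+2B/\alpha)^2}\theta .$$

For $x\in D$ and $g\in T_x\mathcal M$ with $\|g\|\le B+2\alpha\Delta$, put $N(x,g)=\sqrt{2\psi(x)/\alpha}$, where $\psi(x)$ is computed with $f(x,\cdot)=\langle g,\cdot\rangle$. This takes one convex quadratic program. Lemma 2.1, with $B+2\alpha\Delta$ in place of $B$, shows that $N$ is well defined and that

$$2\|\lambda\|_1\le\rho,\qquad\|d\|\le5\Delta+2B/\alpha,\qquad N(x,g)^2=\|d\|^2+\tfrac2\alpha s(x,\lambda),\qquad s(x,\lambda)\ge0. \tag{6}$$

Accuracy is measured by the residual $R(x)=\alpha N(x,F(x))$. By (1), (4) and Lemma 2.1 c), the bound $R(x)\le\varepsilon$ implies

$$\Big\|F(x)+\sum_i\lambda_i\nabla c_i(x)\Big\|\le\varepsilon,\qquad c^+(x)\le\frac{\varepsilon^2}{\alpha\rho},\qquad\sum_i\lambda_i|c_i(x)|\le\frac{\varepsilon^2}{2\alpha},$$

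and also $f(x,\log_xy)\ge-\Delta\varepsilon-\varepsilon^2/(2\alpha)$ for all $y\in C$.

For $a\in D$, let $J(a)$ be a solution of the variational inequality on $C$ for the field $x\mapsto F(x)-\alpha\log_xa$. Part b) below is the known nonexpansiveness of resolvents [14].

**Lemma 3.1** *Let $x,a,a'\in D$, and let $g,g'$ be admissible arguments of $N(x,\cdot)$.*

*a) $|N(x,g)-N(x,g')|\le\|g-g'\|/\alpha$.*

*b) $J(a)$ is unique, and $(1+\mu/\alpha)\operatorname{dist}(J(a),J(a'))\le\operatorname{dist}(a,a')$. The fixed points of $J$ are the solutions of (EP).*

*c) $\operatorname{dist}(x,J(a))\le2N(x,F(x)-\alpha\log_xa)$.*

**Proof.** a) Let $d,\lambda$ correspond to $g$. By (5) and (6),

$$N(x,g')^2\le\big(\|d\|+\|g-g'\|/\alpha\big)^2+\tfrac2\alpha s(x,\lambda)\le\big(N(x,g)+\|g-g'\|/\alpha\big)^2 .$$

Then exchange $g$ and $g'$.

b) Let $z\ne z'$ be solutions corresponding to $a$ and $a'$. Let $h(t)$ be the distance at time $t\in[0,1]$ between the geodesics from $z$ to $a$ and from $z'$ to $a'$. The first variation formula, the two variational inequalities and monotonicity give

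$$\begin{aligned}h(0)h'(0)&=-\langle\log_za,\log_zz'\rangle-\langle\log_{z'}a',\log_{z'}z\rangle\\&\ge-\tfrac1\alpha\big(\langle F(z),\log_zz'\rangle+\langle F(z'),\log_{z'}z\rangle\big)\ge\tfrac\mu\alpha h(0)^2 .\end{aligned}$$

By (H3), $h(1)\ge(1+\mu/\alpha)h(0)$. The case $a=a'$ gives uniqueness, and the claim on fixed points follows from the definition.

c) Put $G(y)=F(y)-\alpha\log_ya$, $z=J(a)$ and $r=\operatorname{dist}(x,z)$. By Lemma 2.1 b) and (6), there is $\lambda^*\ge0$ with

$$G(z)=-\sum_i\lambda_i^*\nabla c_i(z),\qquad\langle\lambda^*,c(z)\rangle=0,\qquad\|\lambda^*\|_1\le\rho.$$

So (1) gives $\langle G(z),\log_zx\rangle\ge-\rho c^+(x)$. The field $G$ is $(\alpha-L)$-monotone on $D$, and $\log_xz\in P(x)$. Hence

$$\tfrac\alpha2N(x,G(x))^2\ge-\langle G(x),\log_xz\rangle-\tfrac\alpha2r^2+\rho c^+(x)\ge\big(\tfrac\alpha2-L\big)r^2=\tfrac{3\alpha}8r^2 .\qquad\square$$

Computing $J(a)$ by Algorithm 1 would spend an evaluation of $F$ on every step, and the Hessian in (H1) can force the steps to be short. The next procedure reuses one value of the field along many steps, in the spirit of gradient sliding [15]. The value is transported along the broken geodesic that the iterates actually follow.

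**Procedure Prox$(V,a,x,\delta)$**

(1) Put $g=V(x)$, $N_0=N(x,g-\alpha\log_xa)$ and $t=1$. Return $x$ if $N_0\le\delta$.

(2) While $N(x,g-\alpha\log_xa)>N_0/4$, perform the following trial.

- Let $d$ solve the subproblem at $x$ for the vector $g-\alpha\log_xa$. Put $y=\exp_x(td)$ and $g'=\Pi_{x\to y}\,g$.
- If $y\in D$ and $N(y,g'-\alpha\log_ya)^2\le(1-t)\,N(x,g-\alpha\log_xa)^2$, replace $(x,g)$ by $(y,g')$. Otherwise halve $t$.

(3) Evaluate $V(x)$ and return to Step 1.

A *round* is one execution of Steps 2 and 3, and it evaluates $V$ once. A trial costs a bounded number of quadratic programs, evaluations of the constraints and their gradients, exponentials, logarithms and transports.

**Lemma 3.2** *Let $a,x\in D$ and $\delta>0$, and let $\|V\|\le B+\alpha\Delta$ on $D$. Put*

$$\bar N=N(x,V(x)-\alpha\log_xa),\qquad r=\min\{\Delta,\ \operatorname{dist}(x,a)+5\bar N\}.$$

*Suppose that $V$ is $L$-Lipschitz on the part of $D$ within distance $4\bar N$ of $x$. Then Prox stops after at most $\max\{0,\lceil\log_2(\bar N/\delta)\rceil\}$ rounds, each with at most $9(A+\sqrt K\,r)$ trials.*

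**Proof.** Let an accepted trial change the value of $N$ from $N'$ to $N''$. Then $N''\le(1-t/2)N'$, so by (6) the step has length

$$t\|d\|\le tN'\le2(N'-N'').$$

The path followed in one round thus has length at most $2N_0$.

We show by induction that each round ends and at least halves $N_0$. If this holds for the earlier rounds, the total length travelled, including the current round, is at most $4\bar N$. Every trial geodesic has length at most $\bar N$.

Let $t\le t^*:=1/(A+\sqrt Kr)$. By (6) and Lemma 2.1 d), the trial geodesic lies in $D$, and so within distance $r$ of $a$. Apply Theorem 3.1 b) to the vectors $g-\alpha\log_xa$ and $g'-\alpha\log_ya$. Since $g'$ is the transport of $g$, we have $e=tSd$. Here $S$ is the average, in a parallel frame, of the Hessian of $\frac\alpha2\operatorname{dist}(\cdot,a)^2+\sum_i\lambda_ic_i$ along the trial geodesic.

The operator $S$ is symmetric and $\alpha I\preceq S\preceq\beta I$, where $\beta=\alpha(1+\sqrt Kr)+\rho H/2$. So $\|Sd\|^2\le\beta\langle Sd,d\rangle$. Also $t(\beta+\rho H)\le\alpha$. For these two vectors we obtain

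$$\psi(y)\le\psi(x)-ts-t\Big(\alpha-\frac{t(\beta+\rho H)}2\Big)\|d\|^2\le(1-t)\,\psi(x),$$

and the trial is accepted. Hence $t\ge t^*/2$ throughout. The round has at most $\log_2(2/t^*)\le2/t^*$ rejected trials and at most $\lceil2\ln(16)/t^*\rceil\le7/t^*$ accepted ones.

At the end of the round, add the Lipschitz inequalities over the segments of the path. Since transports are isometries, $\|V(x)-g\|\le2LN_0$. By Lemma 3.1 a), the next value of $N_0$ is at most $N_0/4+2LN_0/\alpha=N_0/2$. □

The outer loop is a Halpern iteration with inexact resolvents, as used in Euclidean spaces in [16]. The recursion in its analysis follows [17].

**Algorithm 2**

(0) Fix $x^0\in D$ and sequences $\tau_k\in[0,1]$, $\delta_k>0$. Evaluate $F(x^0)$ and put $k=0$.

(1) Put $a^k=\exp_{x^k}(\tau_k\log_{x^k}x^0)$.

(2) Put $x^{k+1}=\mathrm{Prox}(F,a^k,x^k,\delta_k)$, increase $k$ and return to Step 1.

Let $n_0=\log_2(2+R(x^0)/(L\Delta))$. By (5), $R(x^0)^2\le B^2+2\alpha\rho\,c^+(x^0)$, so $n_0$ is bounded independently of $K$.

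**Theorem 3.3** *Let $\mathcal M$ be a Hadamard manifold, and let $F$ be $L$-Lipschitz on $D$ and monotone on $C$. Take $\alpha,\rho$ as above, $\tau_k=2/(k+2)$ and $\delta_k=\Delta/(k+3)^2$. Then the iterates of Algorithm 2 converge to the solution nearest to $x^0$, and*

$$R(x^k)\le\frac{88L\Delta}{k+1}\qquad(k\ge1).$$

*If $T=L\Delta/\varepsilon\ge2$, a point with $R\le\varepsilon$ is obtained with*

$$O(n_0+T\log T)\ \text{ evaluations of } F$$

*and $O\big(A\,(n_0+T\log T)+\sqrt K\Delta\,(n_0+\log^2T)\big)$ trials. The implied constants are absolute, and the algorithm does not use $K$.*

**Proof.** Lemma 3.1 c) gives $\operatorname{dist}(x^{k+1},J(a^k))\le2\delta_k$. Put $b_k=\operatorname{dist}(a^k,a^{k-1})$. By Lemma 3.1 b),

$$\operatorname{dist}(x^{k+1},x^k)\le b_k+\frac{4\Delta}{(k+2)^2}\qquad(k\ge1). \tag{7}$$

By (H3), $b_k\le(1-\tau_k)\operatorname{dist}(x^k,x^{k-1})+(\tau_{k-1}-\tau_k)\Delta$. Hence

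$$b_k\le\frac k{k+2}\,b_{k-1}+\frac{6\Delta}{(k+1)(k+2)}\qquad(k\ge2). \tag{8}$$

Since $b_1\le\Delta$, induction gives $b_k\le6\Delta/(k+2)$. Then (7) gives $\operatorname{dist}(x^{k+1},x^k)\le8\Delta/(k+2)$, and this is trivial for $k=0$. Also $\operatorname{dist}(x^k,a^k)\le2\Delta/(k+2)$. By Lemma 3.1 a),

$$\frac{R(x^{k+1})}\alpha\le\delta_k+\operatorname{dist}(x^{k+1},a^k)\le\frac{11\Delta}{k+2}, \tag{9}$$

which is the stated rate.

Iteration $0$ has $O(n_0)$ rounds, with $r\le\Delta$. For $k\ge1$, the stopping test of the previous call, Lemma 3.1 a) and (H2) give

$$\bar N\le\delta_{k-1}+b_k\le\frac{7\Delta}{k+2}.$$

So iteration $k$ has at most $\lceil\log_2(10(k+3))\rceil$ rounds, with $r\le37\Delta/(k+2)$. Summing the bounds of Lemma 3.2 over $k\le88T$ gives both counts.

For convergence we use Saejung's theorem [18]. It concerns a nonexpansive self-map, with a fixed point, of a closed convex subset of a complete CAT(0) space. Its Halpern iterates converge to the fixed point nearest to the anchor whenever $\tau_k\in(0,1)$, $\tau_k\to0$, $\sum\tau_k=\infty$ and $\sum|\tau_{k+1}-\tau_k|<\infty$.

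Let $\bar a^0=x^0$, and let $\bar a^k$ be the point at fraction $\tau_k$ of the geodesic from $J(\bar a^{k-1})$ to $x^0$. Then $\bar a^k$ converges to the solution nearest to $x^0$. By (H3),

$$\operatorname{dist}(a^k,\bar a^k)\le\frac k{k+2}\big(\operatorname{dist}(a^{k-1},\bar a^{k-1})+2\delta_{k-1}\big).$$

These distances satisfy (8), so they tend to zero. So does $\operatorname{dist}(x^k,a^k)$. □

**Corollary 3.1** *In the setting of Theorem 3.3, let $F$ be $\mu$-monotone on $C$ with $\mu>0$. Put $\kappa=1+8L/\mu$ and $p=1-1/(2\kappa)$, and take instead $\tau_k=0$ and $\delta_k=\Delta p^k/(4\kappa)$. Then $R\le\varepsilon$ is reached with $O(n_0+\kappa\log\kappa\,\log T)$ evaluations of $F$, with an absolute constant.*

**Proof.** Let $x^*$ be the solution. By Lemma 3.1,

$$\operatorname{dist}(x^{k+1},x^*)\le(1-1/\kappa)\operatorname{dist}(x^k,x^*)+2\delta_k,$$

so $\operatorname{dist}(x^k,x^*)\le\Delta p^k$. As in (9), $R(x^{k+1})/\alpha\le\delta_k+2\Delta p^k\le3\Delta p^k$. For $k\ge1$ we get $\bar N=R(x^k)/\alpha\le24\kappa\delta_k$, so iteration $k$ has $O(\log\kappa)$ rounds. □

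Once the steps are short compared with the curvature, two evaluations of $F$ per iteration suffice. The following step is of extragradient type. Its analysis tracks a residual from one iterate to the next, as [19] does in Euclidean spaces.

**Algorithm 3**

(0) Fix $k_0$. Run Algorithm 2 with the parameters of Theorem 3.3 until $x^{k_0}$ is obtained, and put $k=k_0$.

(1) Let $\lambda^k$ be the multiplier from the final stopping test in the call of Prox that returned $x^k$. Put

$$\eta_k=\frac{8\alpha}k,\qquad w^k=F(x^k)-\eta_k\log_{x^k}x^0+\sum_i\lambda_i^k\nabla c_i(x^k),\qquad y^k=\exp_{x^k}(-w^k/\alpha).$$

(2) Define $V_k(z)=\Pi_{y^k\to z}F(y^k)-\eta_k\log_zx^0$. Put $x^{k+1}=\mathrm{Prox}(V_k,x^k,x^k,\delta_k)$, increase $k$ and return to Step 1.

Iteration $k\ge k_0$ evaluates $F$ only at $x^k$ and $y^k$.

**Theorem 3.4** *In the setting of Theorem 3.3, suppose also that $\theta_i=\theta$ for all $i$ and that $F$ is monotone on $D$. Let $\Gamma$ bound all $\|\nabla c_i\|$ on $D$. There is an absolute constant $Q_0$ such that, if*

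$$k_0\ge Q_0\big(1+\sqrt K\Delta+KB\Delta/L+\Gamma\Delta/\theta\big),$$

*then Algorithm 3 is well defined and $R(x^k)\le264L\Delta/k$ for all $k\ge k_0$. Thus $R\le\varepsilon$ is reached with at most $528\,L\Delta/\varepsilon+O(n_0+k_0\log k_0)$ evaluations of $F$.*

**Proof.** Put $s_k=s(x^k,\lambda^k)$. By (6) and the stopping test of Prox, $s_k\le\alpha\delta_{k-1}^2/2$, and $P(x^k)$ contains a vector of norm at most $\delta_{k-1}$. In particular, $c^+(x^k)\le\Gamma\delta_{k-1}$. We prove by induction that

$$\|w^k\|\le3\eta_k\Delta=24\alpha\Delta/k. \tag{10}$$

For $k=k_0$, (4) and (9) give

$$\|w^k\|\le\alpha\delta_{k-1}+\alpha\operatorname{dist}(x^k,a^{k-1})+\eta_k\Delta\le19\alpha\Delta/k.$$

Assume (10) for some $k\ge k_0$. Let $U$ be the ball of radius $112\Delta/k$ about $x^k$, so that $y^k\in U$. For $Q_0$ large, $2\eta_k/\alpha\le7/8$ and the following three properties hold.

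*(i) $U\subseteq D$.* Along a geodesic of $U$ issuing from $x^k$, and as long as it remains in $D$, we have $c_i\le113\Gamma\Delta/k<\theta$.

*(ii) $\operatorname{dist}(z,z')\le2\|\log_{x^k}z-\log_{x^k}z'\|$ on $U$.* This follows from Rauch's comparison theorem, since $112\sqrt K\Delta/k\le1$ and $\sinh1<2$.

*(iii) $V_k$ is $L$-Lipschitz on $U$.* Let $\xi(t,r)$, $t\in[0,1]$, be a family of geodesics in $U$ issuing from $y^k$, and let $W$ be the transport of $F(y^k)$ along them. Up to sign, $D_tD_rW=\mathrm{Rm}(\partial_t\xi,\partial_r\xi)W$, and $D_rW=0$ at $t=0$. By polarization, the curvature tensor has operator norm at most an absolute multiple of $K$. The Jacobi field $\partial_r\xi$ vanishes at $t=0$, so its norm is nondecreasing in $t$. Integration shows that $z\mapsto\Pi_{y^k\to z}F(y^k)$ has Lipschitz constant $O(KB\Delta/k)$ on $U$. By (H1), the other term of $V_k$ has constant at most $64L(1+\sqrt K\Delta)/k$.

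Since $\|\Pi_{y^k\to x^k}F(y^k)-F(x^k)\|\le\|w^k\|/8$, inequality (5) with $\lambda^k$ gives

$$\bar N=N(x^k,V_k(x^k))\le\frac{9\|w^k\|}{8\alpha}+\delta_{k-1}\le\frac{28\Delta}k .$$

Hence Lemma 3.2 applies and $x^{k+1}\in U$. In the tangent space at $x^{k+1}$, put

$$u=\alpha\log_{x^{k+1}}x^k,\qquad w=\Pi_{x^k\to x^{k+1}}w^k,$$

$$\tilde w=F(x^{k+1})-\eta_k\log_{x^{k+1}}x^0+\sum_i\lambda_i^{k+1}\nabla c_i(x^{k+1}).$$

The transport of $\log_{x^k}x^{k+1}$ is $-u/\alpha$, so (ii) gives $\operatorname{dist}(x^{k+1},y^k)\le2\|w-u\|/\alpha$. By the stopping test of Prox,

$$\|\tilde w-u\|\le L\operatorname{dist}(x^{k+1},y^k)+\alpha\delta_k\le\tfrac14\|w-u\|+\alpha\delta_k. \tag{11}$$

Along the geodesic from $x^k$ to $x^{k+1}$, monotonicity of $F$, (H1) and (1) give

$$\begin{aligned}\langle\tilde w-w,-u/\alpha\rangle&\ge\eta_k\|u\|^2/\alpha^2+\langle\lambda^{k+1}-\lambda^k,c(x^{k+1})-c(x^k)\rangle\\&\ge\eta_k\|u\|^2/\alpha^2-s_k-s_{k+1}.\end{aligned} \tag{12}$$

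The last step uses $\|\lambda^k\|_1,\|\lambda^{k+1}\|_1\le\rho$. Insert (11) and (12) into the identity

$$\|\tilde w\|^2-\|w\|^2=\|\tilde w-u\|^2-\|w-u\|^2+2\langle\tilde w-w,u\rangle .$$

Using $\|w\|^2\le2\|w-u\|^2+2\|u\|^2$, we obtain

$$\|\tilde w\|^2\le\|w\|^2-\tfrac78\|w-u\|^2-\tfrac{2\eta_k}\alpha\|u\|^2+4\alpha^2\delta_{k-1}^2\le\Big(1-\frac8k\Big)\|w\|^2+4\alpha^2\delta_{k-1}^2 .$$

Therefore

$$\|w^{k+1}\|\le\|\tilde w\|+(\eta_k-\eta_{k+1})\Delta\le\eta_k\Delta\Big(3-\frac{12}k+\frac1{4k}+\frac1k\Big)\le3\eta_{k+1}\Delta,$$

which proves (10). Finally, (5) gives $R(x^k)\le\|w^k\|+\eta_k\Delta+\alpha\delta_{k-1}\le33\alpha\Delta/k$. □

## 4 Conclusions

Theorem 3.2 covers every problem treated in [1], using the quadratic auxiliary function and the maximum norm in the penalty. It keeps the fixed regularization parameter, the finitely many penalty updates and the linearly constrained convex subproblems. It also applies to regions that are convex only along geodesics, and it extends the curvature-independent linear convergence of [10] to nonlinear constraints.

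On Hadamard manifolds, Theorem 3.3 lowers the number of field evaluations from the order $\varepsilon^{-2}$ of [11] to $\varepsilon^{-1}\log\varepsilon^{-1}$. It also allows constraints and removes the curvature from this count. Corollary 3.1 replaces the factor $\kappa^2$ of [10] by $\kappa\log\kappa$. In contrast with [12], no saddle function is required, the KKT residual is controlled, and all subproblems are convex quadratic programs. We know of no earlier bounds of these orders for general monotone fields on such manifolds.

The order $L\Delta/\varepsilon$ of Theorem 3.4 is the known optimal order for deterministic methods in Euclidean spaces of large dimension [16, 20]. No better Euclidean rate is claimed.

Three limitations remain:

- Algorithms 2 and 3 require bounds on the data, and Algorithm 3 also requires a bound on $K$.
- The constants $L$ and $H$ are measured in the Riemannian metric, so in a given application they may themselves reflect the curvature.
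- We do not know whether the logarithm and the dependence on $K$ can be removed from the number of evaluations at the same time.
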